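# On the Depth at Which a Shift Adapter Outgrows a Linear Readout

Claude

*Autonomous unpublished manuscript*

## Abstract

A shift adapter adds one constant vector to the residual stream after each block of a frozen model. Its accuracy has been observed to track that of a linear readout of the base model. Is this agreement forced, and when does it end? We answer both questions for untrained pre-norm blocks of hidden size $d$ with infinitely wide MLPs, optimizing over all shifts of any size. The best shift adapter does no better than the best linear readout until the depth reaches $L_*/4$, where $L_*\asymp\log^2 d/\log\log d$. It then gains one polynomial degree at a time, reaching degree $p$ at depth $(1-1/p)^2L_*$. The thresholds are sharp, and the constant in $L_*$ is set by a spin-glass ground-state energy. After a single rank-one update, by contrast, $p$ blocks suffice. The linear limitation persists, up to depth of the same order, for plain MLPs with $d^{1+\alpha}$ neurons.

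## 1 Introduction

Gröger, Wen and Brbić (2026) showed that shift adapters match LoRA on many tasks. They interpret this as the *actualization* of a capacity that the base model holds in *potentiality*. To make the interpretation predictive, they fit a linear readout to the base model before adapting it. Over 24 pairs of rule and model, the accuracies of the readout and the shift adapter correlate at $0.98$, and the adapter learns no rule that the readout misses.

It is not clear why this should be so. Shifts act through many nonlinear blocks, and a large shift changes what each block computes. Suppose that a model represents two bits linearly, but its upper blocks were never trained to combine them. *Can constant shifts make it answer with their XOR, and how many blocks does that take?* Counting parameters gives no obstruction, since two vectors describe the task.

We determine the required depth, including its leading constant, when the upper blocks are random and have infinitely wide MLPs.

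> **The staircase of actualization.** On untrained blocks, shifts actualize the degree-$p$ rules of a feature from depth $(1-1/p)^2L_*$ on, and not before. Below $L_*/4$, they actualize only what a linear readout recovers.

The reason is that shifts can amplify a feature, while the normalization limits how fast they can do so. We find the best amplification, and show that it decides which powers of the feature reach the output. This has implications on *prediction before adaptation*, on *counting rules*, and on the *input-specific component* of adaptation.

## 2 Shift adapters on untrained blocks

**Task.** A task is a fixed distribution of features $z\in\mathbb R^k$ and labels $Y\in\{\pm1\}$, with $\mathbb E|z|^4<\infty$. The lower layers supply the hidden state
$$x=(z,\gamma)/\sqrt d\in\mathbb R^d,$$
where $\gamma\sim N(0,I_{d-k})$ is independent of $(z,Y)$. The features are thus linearly present, and no larger than the other coordinates. We let $d\to\infty$.

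**Blocks.** Let $g_0,\dots,g_{L-1}$ be independent random maps from the unit sphere to $\mathbb R^d$. Their coordinates are independent centered Gaussian fields with covariance $\xi(\langle u,u'\rangle)/d$, where
$$\xi(q)=\sum_{n\ge0}\xi_nq^n,\qquad \xi_n\ge0,\qquad \xi(1)=1.$$
We assume that infinitely many $\xi_n$ are positive and that they decay faster than every power of $n$. This covers the infinite-width limits of Gaussian MLPs with SiLU or GELU, gated or plain, scaled to unit output norm. With RMSNorm, block $\ell$ adds $G_\ell(h)=g_\ell(h/|h|)$ to the residual stream. Expressions involving $h/|h|$ are set to zero at $h=0$.

**Shift adapter.** For arbitrary vectors $b=(b_0,\dots,b_L)$, the adapted model computes
$$h_0=x+b_0,\qquad h_{\ell+1}=h_\ell+G_\ell(h_\ell)+b_{\ell+1},\qquad F_b(x)=\sqrt d\,\langle w,h_L/|h_L|\rangle .$$
Here $w$ is the last coordinate vector. The answer is sampled from the logit $F_b$. With $\sigma$ the logistic function, the best accuracy on fresh inputs is
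$$\mathrm{Acc}^*=\sup_b\ \mathbb E_{z,Y,\gamma}\,\sigma\big(YF_b(x)\big).$$
The supremum is taken after the blocks are drawn.

**Polynomial readouts.** Let $\mathrm{Acc}_p$ be the supremum of $\mathbb P(YQ(z)>0)$ over polynomials $Q$ of degree at most $p$. Let $\mathrm{Acc}_p^{\rm ridge}$ be the same supremum over polynomials in one linear function of $z$. The two agree when $p=1$ or $k=1$, and $\mathrm{Acc}_1$ is the accuracy of the best linear readout of $x$.

**Critical depth.** For any unit vector $v$, define
$$\chi=\xi'(1),\qquad \mathcal E=\mathbb E\max_{|u|=1}\langle v,DG_0(u)v\rangle,\qquad L_*=\frac{\chi}{8\mathcal E^2}\,\frac{\log^2d}{\log\log d}.$$
The number $\mathcal E$ does not depend on $v$, and it stays between positive constants as $d$ grows (Lemma 1). On each latitude $\langle u,v\rangle=\text{const}$, the maximized field is a mixed spherical spin glass, so $\mathcal E$ is a ground-state energy. We write $L_p=(1-1/p)^2L_*$.

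## 3 The staircase of actualization

**Theorem 1 (Shifts gain one degree at a time).** *Fix a task, an integer $p\ge1$, and $\varepsilon\in(0,1)$.*

*(i) If $L\le(1-\varepsilon)L_{p+1}$, then $\mathrm{Acc}^*\le\mathrm{Acc}_p+o_P(1)$. This holds even if the unit vector $w$ is optimized together with the shifts.*

*(ii) If $L\ge(1+\varepsilon)L_p$ and $L\to\infty$, then $\mathrm{Acc}^*\ge\mathrm{Acc}_p^{\rm ridge}-o_P(1)$.*

For a scalar feature, the theorem gives the limit of $\mathrm{Acc}^*$ between any two consecutive thresholds. The first row below holds for every task, provided that $L\to\infty$.

| Limit of $L/L_*$ | Limit of $\mathrm{Acc}^*$ |
|---|---|
| in $[0,\,1/4)$ | best linear readout |
| in $(1/4,\,4/9)$ | best quadratic readout |
| in $(4/9,\,9/16)$ | best cubic readout |

**How much a shift can amplify.** If a shift places the hidden states at distance $1/\theta$ from the origin, the next block has a Jacobian of order $\theta$. The best choice of direction stretches one feature by about $1+\mathcal E\theta$.

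The block also spreads the inputs apart. While the spread is small compared with $1/\theta$, it multiplies their variance by about $1+\chi\theta^2$, whatever the shifts are. States with a large spread cannot be brought close to the origin. This imposes a budget of about $\chi\sum\theta_\ell^2\le\log L$. Spending it evenly gives the amplification
$$\exp\Big((\mathcal E+o(1))\sqrt{L\log L/\chi}\Big)=d^{\tau/2+o(1)}\qquad\text{for }L=(\tau^2+o(1))L_*. \tag{1}$$

**Why the degrees arrive separately.** The amplified feature has size about $a=d^{(\tau-1)/2}$. Its $p$-th power can contribute about $\sqrt d\,a^p$ to the logit. This vanishes for $\tau<1-1/p$ and diverges for $\tau>1-1/p$.

**Finite MLP width.** The linear limitation does not require infinitely many neurons.

**Theorem 2 (The linear limitation at finite width).** *Fix $\alpha\in(0,1/2]$ and let $m\ge d^{1+\alpha}$. Let each block be an independent copy of $g(u)=m^{-1/2}V\phi(Uu)$. Here $U\in\mathbb R^{m\times d}$ and $V\in\mathbb R^{d\times m}$ have independent $N(0,1)$ and $N(0,1/d)$ entries, and $\phi$ is SiLU or GELU, scaled to unit Gaussian second moment. There is $c>0$ such that, for every task,*
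$$L\le c\,\frac{\log^2d}{\log\log d}\quad\Longrightarrow\quad\mathrm{Acc}^*\le\mathrm{Acc}_1+o_P(1).$$

## 4 Implications of the staircase

All statements in this section concern the blocks of Section 2.

**Implications on prediction before adaptation.** Gröger et al. choose their readout among several layers. Accordingly, let $\mathrm{Acc}^{\rm read}$ be the best accuracy of a logit $\langle w',h_\ell\rangle+w_0$, with $|w'|\le d^{3/4}$, at any layer of the unadapted model. The model's own readout has scale $d^{1/2}$.

**Corollary 3 (When the readout predicts the adapter).** *If $L=o(\log^2d)$, then $\mathrm{Acc}^{\rm read}=\mathrm{Acc}_1+o_P(1)$. Hence $\mathrm{Acc}^*-\mathrm{Acc}^{\rm read}\to0$ in probability for every task when $1\ll L\le(1-\varepsilon)L_*/4$. For the XOR of two uniform bits and $(1+\varepsilon)L_*/4\le L\ll\log^2d$, the readout tends to $3/4$ and the adapter to $1$.*

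Beyond this depth, success on unseen inputs no longer implies that such a readout finds the answer in the base model.

**Implications on counting rules.** For a rule that depends on a count, the required depth is set by how often the answer changes.

**Corollary 4 (A sharp threshold for symmetric rules).** *Let $z$ be uniform on $\{\pm1\}^k$, and let $Y$ be a function of $\sum_iz_i$ with exactly $p\ge2$ sign changes. If $L\le(1-\varepsilon)L_p$, then $\mathrm{Acc}^*\le1-2^{-k}+o_P(1)$. If $L\ge(1+\varepsilon)L_p$, then $\mathrm{Acc}^*\to1$ in probability.*

In particular, the parity of $k\ge2$ bits has threshold $(1-1/k)^2L_*$.

**Implications on the input-specific component.** One input-specific update can replace almost all of this depth.

**Corollary 5 (A rank-one update removes the threshold).** *Allow the update $x\mapsto x+(\sqrt d-1)\langle v,x\rangle v$, for a chosen unit vector $v$, before the first block. Then shifts in $p$ blocks reach $\mathrm{Acc}_p^{\rm ridge}-o_P(1)$.*

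Thus $O(d)$ parameters solve XOR, while a shift adapter with order $d\log^2d/\log\log d$ parameters can fail. The obstruction is that the update is the same for every input.

## 5 Related work

**Steering and linear readouts.** Our question comes from the readout experiment of Gröger et al. (2026). Their proof that a change of attention cannot imitate a shift also uses the scale invariance of RMSNorm at large hidden states. Billa (2026) finds empirically that linear accessibility predicts the success of steering. Adila et al. (2026) relate activation and weight updates to first order. Theorem 1 covers shifts of every size, chosen jointly in all layers.

**Expressivity of frozen random networks.** Random networks become universal when one tunes their normalization layers (Giannou et al., 2023), neuron biases (Williams et al., 2024), embeddings (Liu et al., 2026), or prompts (Hsu and Lai, 2026). These results give sizes that suffice. Petrov et al. (2024) prove limitations of prefixes within an attention layer. We know of no earlier matching upper and lower bounds on the depth that shifts need for a fixed task.

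**Polynomial staircases.** Ghorbani et al. (2021) show that linearized two-layer networks reach degree $p$ at about $d^p$ parameters. The staircase here is nonlinear in the parameters, and all its steps occur at $o(d\log^2d)$ of them. The relation between sign changes and degree in Corollary 4 is due to Minsky and Papert (1969).

**Tools.** The Gaussian limit of a wide MLP goes back to Neal (1996), and the spherical spin glass to Crisanti and Sommers (1992). Xiong et al. (2020) analyze the growth of the pre-norm residual stream at initialization. Lemma 3 shows that no choice of shifts prevents the growth of its input-dependent part. The one-step estimate in Lemma 2 is the classical logarithmic-norm bound.

## 6 Conclusion

On wide untrained blocks, a linear readout predicts the best shift adapter up to a sharp depth. Beyond it, shifts reach higher degrees one at a time.

The results are asymptotic and give no numerical prediction for trained language models. They concern one token position, without attention, and the existence of shifts rather than their training. The upper bounds concern sampled answers, so they do not exclude that greedy decoding exploits vanishing logits. They also do not cover MLP width proportional to $d$. There we expect smaller thresholds, because shifts may route a feature onto single neurons.

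## A Proofs

**Notation.** Constants $c,C>0$ never depend on $d$, $L$ or the shifts. "With high probability" means with probability tending to one over the blocks. Except for the surplus blocks removed in A.5, we have $L\le\log^2d$. We use Gaussian concentration, the Gaussian and spherical Poincaré inequalities, and the inequalities of Bernstein, Sudakov and Sudakov–Fernique in their textbook forms (Ledoux, 2001; Boucheron et al., 2013; Vershynin, 2018).

### A.1 Regularity of the blocks

**Lemma 1 (Blocks are smooth and have large maxima).** *The maps $g_\ell$ extend to the unit ball, with the following properties.*

*(a) With high probability, $\|D^jg_\ell\|\le C_j$ on the ball for all $j\ge0$ and all $\ell$. Hence $\|D^jG_\ell(h)\|\le C_j'|h|^{-j}$.*

*(b) Let $v,w'$ be unit vectors, and let $u_\perp$ be the projection of $u$ onto $v^\perp$. Then*
$$\langle w',g_\ell(u)\rangle=\sum_{n\ge0}\langle v,u\rangle^nH_n(u_\perp)$$
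*for independent Gaussian fields $H_n$. For each fixed $n$, the maxima of $H_n$ and $-H_n$ on the unit sphere of $v^\perp$ exceed some $c_n>0$, in expectation and with high probability.*

*(c) We have $c\le\mathcal E\le C$.*

*Proof.* Write $g_\ell(u)=\sum_n\sqrt{\xi_n/d}\;T_n[u,\dots,u]$, with independent standard Gaussian tensors $T_n$ of order $n+1$. By Sudakov–Fernique, the injective norm of $T_n$ has mean at most $(n+1)\sqrt d$. It exceeds twice this bound with probability at most $e^{-(n+1)^2d/2}$. A union bound and termwise differentiation give (a). The bounds on the means give $\mathcal E\le C$.

In an orthonormal basis containing $v$, group the tensor entries by how many input indices equal $v$. This gives independent fields $H_n$ with covariance $\xi^{(n)}(\langle\cdot,\cdot\rangle)/(n!\,d)$. The sphere contains $e^{cd}$ points with pairwise overlaps in $[-\frac12,\frac12]$, and $\xi^{(n)}(1)>\xi^{(n)}(\frac12)$. Sudakov's inequality and concentration give (b). Finally, for $w'=v$ and $u\perp v$ we have $\langle v,DG_\ell(u)v\rangle=H_1(u)$, so $\mathcal E\ge c$. ∎

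### A.2 How fast a direction can grow

**Lemma 2 (Planning ahead does not improve the rate).** *Fix $\delta\in(0,1)$. With high probability, for all $i\le j\le L$ and all nonzero $y_i,\dots,y_{j-1}$,*
$$\big\|(I+DG_{j-1}(y_{j-1}))\cdots(I+DG_i(y_i))\big\|\le\exp\big(1+(\mathcal E+C\delta)S_1+C_\delta S_2\big),$$
*where $S_n=\sum_{i\le\ell<j}|y_\ell|^{-n}$ and $C$ does not depend on $\delta$.*

**Proof idea.** A direction can be unusually favorable for only a bounded number of blocks, and it turns slowly.

*Proof.* *Step 1: few blocks are exceptional.* For unit $v$, let $f_\ell(v)=\max_{|u|=1}\langle v,DG_\ell(u)v\rangle$. This is the maximum of a Gaussian field with variance at most $\chi/d$, so
$$\mathbb P\big(f_\ell(v)>\mathcal E+\delta\big)\le e^{-d\delta^2/(2\chi)}.$$
Fix a $\delta$-net of the sphere with at most $(3/\delta)^d$ points. The probability that some net point has $K$ such blocks is at most $(3/\delta)^dL^Ke^{-Kd\delta^2/(2\chi)}$. This tends to zero for a large constant $K=K(\delta)$. By Lemma 1, each $f_\ell$ is bounded by $C$ and is $C$-Lipschitz.

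*Step 2: follow a vector.* Let $v_{\ell+1}=(I+DG_\ell(y_\ell))v_\ell$, and assume these vectors are nonzero, as otherwise there is nothing to bound. Put $\vartheta_\ell=1/|y_\ell|$ and $\hat v_\ell=v_\ell/|v_\ell|$. Scale invariance gives
$$\log\frac{|v_{\ell+1}|}{|v_\ell|}\le\vartheta_\ell f_\ell(\hat v_\ell)+C\vartheta_\ell^2,\qquad|\hat v_{\ell+1}-\hat v_\ell|\le C\vartheta_\ell .$$
Cut the indices into consecutive segments, closing each as soon as its sum of $\vartheta_\ell$ reaches $\delta$. There are $J\le1+S_1/\delta$ segments. Within a segment, all $\hat v_\ell$ lie within $C\delta$ of one net point. Thus $f_\ell(\hat v_\ell)\le\mathcal E+C\delta$ except at $KJ$ indices. By Cauchy–Schwarz, these indices contribute at most
$$C\sqrt{KJS_2}\le\delta^2J+C_\delta S_2\le1+\delta S_1+C_\delta S_2 .$$
Summing over $\ell$ proves the lemma. ∎

### A.3 No shift keeps the inputs together

**Notation.** We temporarily replace $G_\ell$ by $\hat G_\ell(h)=\min(1,4|h|)\,G_\ell(h)$, and write $\hat h_\ell(x)$ for the resulting states. Under Lemma 1(a), $\hat G_\ell$ is bounded and $C$-Lipschitz, and
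$$|\hat G_\ell(\mu+\eta)-\hat G_\ell(\mu)|\le C|\eta|/|\mu|\qquad\text{for }|\mu|\ge1. \tag{2}$$
At the reference input $x_0=(0,\gamma)/\sqrt d$, define
$$\mu_\ell=\mathbb E_\gamma\hat h_\ell,\quad s_\ell^2=\mathbb E_\gamma|\hat h_\ell-\mu_\ell|^2,\quad r_\ell^2=|\mu_\ell|^2+s_\ell^2,\quad\theta_\ell=1/r_\ell,\quad\kappa_\ell=s_\ell^2/r_\ell^2 .$$
Let $\psi(\kappa)=1-\xi(1-\kappa)$, and fix $\beta\in(0,\frac12)$. Call layer $\ell$ *diffuse* if $s_\ell\ge\frac12$ and $\operatorname{Var}_\gamma f(\hat h_\ell)\le d^{-\beta}$ for every $1$-Lipschitz $f:\mathbb R^d\to\mathbb R$.

**Lemma 3 (The spread follows one recursion).** *With high probability, for every $b$ and every diffuse layer $\ell<L$,*
$$s_{\ell+1}=\sqrt{s_\ell^2+\psi(\kappa_\ell)}+O(d^{-\beta/8}). \tag{3}$$

*Proof.* The centered states satisfy $\eta_0=x_0$ and $\eta_{\ell+1}=\eta_\ell+Z_\ell$, where
$$Z_\ell=\hat G_\ell(\mu_\ell+\eta_\ell)-\mathbb E_\gamma\hat G_\ell(\mu_\ell+\eta_\ell).$$
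We can therefore use the means as parameters in place of $b$.

*Step 1: fixed means.* Fix the means, condition on the earlier blocks, and drop the index $\ell$. Assume diffuseness with the weaker constants $0.4$ and $4d^{-\beta}$. Let $h,h'$ be independent copies of $\mu+\eta$. Diffuseness, applied to linear functions and to the norm, gives
$$\big\|\langle h,h'\rangle-|\mu|^2\big\|_2\le Crd^{-\beta/2},\qquad\big\||h|-r\big\|_2\le Cd^{-\beta/2}.$$
Since $\big|h/|h|-h/r\big|\le\big||h|-r\big|/r$, the cosine of $h$ and $h'$ is within $Cd^{-\beta/2}$ of $1-\kappa$ in $L^2$. Since $r\ge0.4$, the truncation factors are equally close to $1$. Writing $K/d$ for the covariance of a coordinate of $\hat G$, we obtain
$$\|K(h,h')-\xi(1-\kappa)\|_2\le Cd^{-\beta/2},\qquad\mathbb EK(h,h)=1+O(d^{-\beta/2}). \tag{4}$$

Now $Z$ is a centered Gaussian vector in $L^2(\gamma;\mathbb R^d)$. Its expected squared norm is
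$$\mathbb EK(h,h)-\mathbb EK(h,h')=\psi(\kappa)+O(d^{-\beta/2}).$$
For a unit vector $f$ of this space, put $\tilde f=f-\mathbb E_\gamma f$. Then
$$\operatorname{Var}\langle f,Z\rangle=\tfrac1d\,\mathbb E\Big[\langle\tilde f(\gamma),\tilde f(\gamma')\rangle\big(K(h,h')-\xi(1-\kappa)\big)\Big]\le Cd^{-1-\beta/2}.$$
The new spread $\|\eta+Z\|$ is $1$-Lipschitz in $Z$ and has mean square $s^2+\mathbb E\|Z\|^2$. By Gaussian concentration, (3) fails with probability at most $2\exp(-cd^{1+\beta/4})$.

*Step 2: all means.* Let $M=\exp(\log^3d)$, and take a $1/M$-net of the ball of radius $M$ for each mean. There are $\exp(O(d\log^5d))$ sequences of net points. With high probability, (3) therefore holds for all of them at every layer satisfying the weaker constants.

Given arbitrary means, shorten those of norm above $M$ to norm $M$, and round to the net. We have $s_\ell\le CL$ because the blocks are bounded. By (2) and the Lipschitz bound, every $\eta_\ell$ changes by at most $C^L/M=o(d^{-1})$ in $L^2$. A diffuse layer then still satisfies the weaker constants, and both sides of (3) change by $O(d^{-1})$. ∎

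**Lemma 4 (The budget).** *Let $L\to\infty$, and suppose that (3) holds at all layers below some $\ell\le L$. Then $s_j\ge\frac34$ for $j\le\ell$, and*
$$\sum_{j<\ell}\theta_j^2\le C\log L,\qquad\sum_{j<\ell}\theta_j\le(1+o(1))\sqrt{L\log L/\chi}. \tag{5}$$

*Proof.* Square (3). The errors sum to $o(1)$, so $1-o(1)\le s_j^2\le L+2$ and $\theta_j^2\le2\kappa_j$. The function $\psi$ is concave, and
$$(1-\xi_0)\kappa\le\psi(\kappa)\le\chi\kappa,\qquad\psi(\kappa)\ge\chi\kappa-C\kappa^2 .$$
Up to errors with sum $o(1)$, step $j$ increases $\log s_j^2$ by $\log\big(1+\theta_j^2\psi(\kappa_j)/\kappa_j\big)\ge c\theta_j^2$. This gives the first bound.

Put $\nu=(\log L)^{-1/2}$. When $\kappa_j\le\nu$, the increase is at least $(\chi-C\nu)\theta_j^2$. By Cauchy–Schwarz, these steps contribute at most $(1+o(1))\sqrt{L\log L/\chi}$ to $\sum\theta_j$. At the $i$-th step with $\kappa_j>\nu$, we have $s_j^2\ge c\nu i$, so $\theta_j\le C/\sqrt{\nu i}$. These steps contribute at most $C\sqrt{L/\nu}=o(\sqrt{L\log L})$. ∎

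### A.4 What shifts cannot actualize

**Lemma 5 (Typical inputs obey the budget).** *Let $0<\tau<\tau'<1$, $L=\lceil\tau^2L_*\rceil$ and $\Lambda=d^{\tau'/2}$. With high probability, for every $b$, the following holds for all $\gamma$ outside a set of probability $o(1)$, uniformly in $b$. If $|x-x_0|\le1/(\Lambda\log d)$, then $|h_\ell(x)|\ge\frac12$ for all $\ell\le L$, and (5) holds with $1/|h_j(x)|$ in place of $\theta_j$.*

**Proof idea.** Diffuse layers limit the amplification, and limited amplification keeps the next layer diffuse.

*Proof.* Fix any $\beta\in(0,(1-\tau')/2]$ and put $\iota=1/\log d$. We show by induction that all layers are diffuse. Suppose that those below $\ell$ are. Lemmas 3 and 4 give (5) and $s_j\ge\frac34$ for $j\le\ell$. Let
$$A_\ell=\big\{\gamma:\ \big||\hat h_j(x_0)|-r_j\big|\le\iota\ \text{ for all }j<\ell\big\}.$$
By Chebyshev's inequality, $\mathbb P(A_\ell)\ge1-CLd^{-\beta}/\iota^2=1-o(1)$.

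*Step 1: a ball around each good input.* Take $\gamma\in A_\ell$ and move from $x_0$ along a segment of length at most $\iota/\Lambda$. As long as every $|\hat h_j|$ with $j<\ell$ is within $3\iota$ of $r_j$, the truncation is inactive and $1/|\hat h_j|\le(1+o(1))\theta_j$. Lemma 2 with small $\delta$, together with (5) and (1), then gives $\|D\hat h_j\|\le\Lambda$ for $j\le\ell$. The norms therefore stay within $2\iota$ of $r_j$. By continuity, both bounds hold on the whole segment.

*Step 2: the next layer is diffuse.* By Gaussian concentration, these balls cover all reference inputs except a set of probability $\exp(-c\iota^2d/\Lambda^2)\le\exp(-d^\beta)$. On that set we still have $\|D\hat h_\ell\|\le C^L$. For $1$-Lipschitz $f$, the Poincaré inequality gives
$$\operatorname{Var}_\gamma f(\hat h_\ell)\le(\Lambda^2+1)/d\le d^{-\beta}.$$
This closes the induction. Now repeat Step 1 for $\gamma\in A_{L+1}$ and the layers $j\le L$. The truncation is inactive there, so $\hat h_j=h_j$. ∎

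*Proof of Theorem 1(i).* Choose $0<\tau<\tau'<1-1/(p+1)$ with $L\le\tau^2L_*$. The estimates below hold at every layer, so we may append blocks until $L=\lceil\tau^2L_*\rceil$.

Fix $x$ in a ball from Lemma 5, and take $\delta$ small enough that
$$\Lambda_\ell:=\exp\Big((\mathcal E+C\delta)\sum_{j<\ell}|h_j(x)|^{-1}\Big)\le\Lambda .$$
By Lemma 2, the Jacobian from layer $i$ to layer $\ell$ has norm at most $L^C\Lambda_\ell/\Lambda_i$. For $n\ge2$, the chain rule gives
$$D^nh_{i+1}=(I+DG_i(h_i))D^nh_i+R_i,\qquad D^nh_0=0.$$
Here $R_i$ is a sum of boundedly many terms $D^jG_i(h_i)[D^{n_1}h_i,\dots,D^{n_j}h_i]$ with $j\ge2$ and $n_1+\dots+n_j=n$. Induction on $n$ gives $\|R_i\|\le L^{C}\Lambda_i^n$, and hence
$$\|D^nh_\ell\|\le L^{C}\sum_{i<\ell}\frac{\Lambda_\ell}{\Lambda_{i+1}}\Lambda_i^n\le L^{C_n}\Lambda_\ell^n .$$
A bound of the same form holds for $h_\ell/|h_\ell|$, since $|h_\ell|\ge\frac12$.

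For $|z|\le\log d$, the input $x_0+(z,0)/\sqrt d$ lies in the ball. By Taylor's theorem, for every unit $w$, the logit is within
$$d^{o(1)}\sqrt d\,\big(\Lambda/\sqrt d\big)^{p+1}=d^{[1-(p+1)(1-\tau')]/2+o(1)}=o(1)$$
of a polynomial $Q_\gamma(z)$ of degree at most $p$. If $T$ is an independent logistic variable, then for each $\gamma$,
$$\mathbb E\,\sigma\big(YQ_\gamma(z)\big)=\mathbb P\big(Y(Q_\gamma(z)-T)>0\big)\le\mathrm{Acc}_p. \tag{6}$$
Averaging over $\gamma$ completes the proof. ∎

### A.5 What shifts can actualize

**Centers and offsets.** For input-independent *centers* $c_\ell$ and *offsets* $o_\ell$, take $b_0=c_0$ and $b_{\ell+1}=c_{\ell+1}-c_\ell-o_\ell$. Then $h_\ell=c_\ell+\eta_\ell$, where
$$\eta_0=x,\qquad\eta_{\ell+1}=\eta_\ell+G_\ell(c_\ell+\eta_\ell)-o_\ell .$$
Fix a unit vector $v\in\mathbb R^k\subset\mathbb R^d$ and let $t=\langle v,z\rangle$. In this subsection, probabilities are over both the blocks and the input.

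**Lemma 6 (The best amplification is attained).** *Let $N\to\infty$ with $N\le L_*$, and fix $\delta\in(0,1)$. There are centers and offsets for $N$ blocks, and an input-independent number $a$, such that with high probability*
$$\sqrt d\,a=\exp\Big((\mathcal E+o(1))\sqrt{(1-\delta)N\log N/\chi}\Big).$$
*Moreover, $\langle v,\eta_N\rangle/a=t+o_P(1)$, while $|\eta_N|$ and $\sqrt d\,\langle w,\eta_N\rangle$ are $O_P(\sqrt N)$.*

**Proof idea.** Each block is used at its ground state. The injected noise is small compared with the feature, which soon outgrows it.

*Proof.* *Step 1: the construction.* Put $\theta=\sqrt{(1-\delta)\log N/(\chi N)}$. By rotation invariance, we may write $\langle v,G_\ell\rangle=P_\ell\circ O_\ell$. Here $P_\ell$ has the law of $\langle v,G_\ell\rangle$, and $O_\ell$ is an independent Haar orthogonal matrix fixing $v$.

Condition on the fields $P_\ell$. With high probability, all of them obey Lemma 1(a) and satisfy $\max_{|u|=1}\partial_vP_\ell(u)=\mathcal E+o(1)$. Let $u_\ell$ be a maximizer, and set $c_\ell=O_\ell^\top u_\ell/\theta$. Define
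$$\Phi_\ell(\eta)=P_\ell(u_\ell+\theta\eta),\qquad W_\ell(\eta)=2-2\xi\Big(\frac{\langle u_\ell,u_\ell+\theta\eta\rangle}{|u_\ell+\theta\eta|}\Big).$$
For $\theta|\eta|\le\frac12$, both functions have second derivatives bounded by $C\theta^2$, and
$$|\nabla\Phi_\ell|\le C\theta,\qquad|\nabla W_\ell|\le C\theta^2|\eta|,\qquad W_\ell\le\chi\theta^2|\eta|^2(1+C\theta|\eta|).$$
With $n$ uniform on the unit sphere of $v^\perp$, set $s_0=1$, $a_0=d^{-1/2}$, and
$$s_{\ell+1}^2=s_\ell^2+\mathbb E_nW_\ell(s_\ell n),\qquad\lambda_\ell=\mathbb E_n\partial_v\Phi_\ell(s_\ell n),\qquad a_{\ell+1}=(1+\lambda_\ell)a_\ell .$$
Let $o_\ell$ agree with $G_\ell(c_\ell)$ on $v^\perp$ and have $v$-coordinate $\mathbb E_n\Phi_\ell(s_\ell n)$.

Induction gives $s_\ell^2\le2N^{1-\delta}$ and $\theta s_\ell\le N^{-\delta/3}$. Hence $\lambda_\ell=\theta(\mathcal E+o(1))$, and $a=a_N$ has the stated size. By (1), $a\le d^{-\delta/5}$. For a small constant $c_0>0$, we also have
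$$\frac{s_\ell^2}{\sqrt d\,a_\ell}\le e^{-c_0\theta\ell}. \tag{7}$$

*Step 2: one block.* Write $O_\ell\eta_\ell=y_\ell v+\rho_\ell n_\ell$ with $\rho_\ell\ge0$. The direction $n_\ell$ is uniform on the unit sphere of $v^\perp$ and independent of the past. The block adds $\sqrt{W_\ell(O_\ell\eta_\ell)}\,\zeta_\ell$ to the component of $\eta_\ell$ in $v^\perp$, where $\zeta_\ell\sim N(0,I_{d-1}/d)$ is independent of the past and of $n_\ell$. Since $W_\ell\le4$, this already proves the claim about $\langle w,\eta_N\rangle$.

Let $I_\ell$ indicate that $|y_j|\le d^{-\delta/10}$ and $\rho_j\le2s_j$ for all $j\le\ell$, with $I_{-1}=1$. On $\{I_\ell=1\}$,
$$y_{\ell+1}=(1+\lambda_\ell)y_\ell+M_\ell+\Delta_\ell,\qquad|\Delta_\ell|\le C\theta^2\big(y_\ell^2+|\rho_\ell^2-s_\ell^2|\big). \tag{8}$$
Here $M_\ell$ is the deviation of $\Phi_\ell(y_\ell v+\rho_\ell n_\ell)$ from its average over $n_\ell$. By the spherical Poincaré inequality, its conditional variance is at most $C\theta^2s_\ell^2/d$. The bound on $\Delta_\ell$ is Taylor's theorem for $\mathbb E_n\Phi_\ell(yv+\rho n)$ at $(y,\rho)=(0,s_\ell)$. This average is even in $\rho$, so its $\rho$-derivative there is $O(\theta^2s_\ell)$.

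On the same event,
$$|\rho_{\ell+1}^2-s_{\ell+1}^2|\le(1+C\theta^2)|\rho_\ell^2-s_\ell^2|+C\theta^2s_\ell|y_\ell|+|M_\ell'|, \tag{9}$$
where $M'_\ell$ has conditional $L^2$ norm at most $C\theta s_\ell^2/\sqrt d$. To see this, expand the new squared norm. Replacing $W_\ell(O_\ell\eta_\ell)$ by $W_\ell(s_\ell n_\ell)$ costs $C\theta^2s_\ell(|y_\ell|+|\rho_\ell-s_\ell|)$. The term $M_\ell'$ collects the spherical fluctuation of $W_\ell(s_\ell n_\ell)$, the cross term with $\zeta_\ell$, and $W_\ell\cdot(|\zeta_\ell|^2-1)$.

*Step 3: the errors stay small.* Define
$$X_\ell=\|I_{\ell-1}(y_\ell/a_\ell-t)\|_2,\qquad D_\ell=\|I_{\ell-1}(\rho_\ell^2-s_\ell^2)\|_2/a_\ell .$$
Then $X_0=0$ and $D_0\le C$. Suppose that $X_j\le1$ for $j\le\ell$. For these $j$, (7) and (9) give
$$D_{j+1}\le(1-2c_0\theta)D_j+C\theta\big(\theta s_N+e^{-c_0\theta j}\big).$$
Hence $D_j\le C(\theta s_N+e^{-c_0\theta j})$ for $j\le\ell+1$.

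Divide (8) at step $j$ by $a_{j+1}$ and sum. The terms $I_jM_j$ are martingale differences, so
$$\begin{aligned}X_{\ell+1}&\le C\Big(\sum_{j\le\ell}\theta^2e^{-c_0\theta j}\Big)^{1/2}+C\theta^2\sum_{j\le\ell}\big(d^{-\delta/10}+D_j\big)\\&\le C\sqrt\theta+C\big(d^{-\delta/10}+N^{-\delta/3}\big)\log N=o(1).\end{aligned}$$
This closes the induction. Chebyshev's inequality at the first violation gives $\mathbb P(I_N=0)\le CNa^2d^{\delta/5}=o(1)$. The claims about $\langle v,\eta_N\rangle$ and $|\eta_N|$ follow. ∎

**Lemma 7 (One block writes one monomial).** *Let $Q(t)=\sum_{n=0}^pQ_nt^n$ have nonzero coefficients. Let $B\to\infty$, and let $a\le1$ be input-independent with $\sqrt d\,a^p\ge B^{2p+2}$. Suppose that*
$$\langle v,\eta\rangle/a=t+o_P(1),\qquad|\eta|=O_P(B),\qquad\sqrt d\,\langle w,\eta\rangle=O_P(B).$$
*Then $p$ further independent blocks can be shifted so that $Q(t)F_b(x)\to+\infty$ in probability on $\{Q(t)\ne0\}$.*

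*Proof.* In the $n$-th new block, apply Lemma 1(b) with $w'=w$. Let $\omega$ maximize $\operatorname{sign}(Q_n)H_n$ on the unit sphere of $v^\perp$. Use offset zero and center $R\omega$, where $R$ solves
$$H_n(\omega)(a/R)^n=Q_nB^2/\sqrt d .$$
With high probability $R\ge cB^2$, so $|\eta|/R=o_P(1)$. The normalized input $u$ of the block therefore satisfies
$$\langle v,u\rangle=(a/R)(t+o_P(1)),\qquad|u_\perp-\omega|=o_P(1).$$
The field $H_n$ is the restriction of $\partial_v^n\langle w,g\rangle/n!$ to $v^\perp$, so it is Lipschitz by Lemma 1(a). The $n$-th term of the decomposition is thus $(Q_nt^n+o_P(1))B^2/\sqrt d$.

The center depends on this block only through $H_n$. Given $H_n$ and the past, the sum of the other terms is centered Gaussian with variance at most $1/d$. The same is true of the $v$-coordinate of the output, which is therefore $o_P(a)$. The output has bounded norm. So the first two hypotheses, which are all that this step uses, pass to the next block.

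Choose the final center $Q_0B^2w/\sqrt d$. Then $\sqrt d\,\langle w,h_L\rangle=B^2(Q(t)+o_P(1))$ and $|h_L|=O_P(B)$, which proves the claim. ∎

*Proof of Theorem 1(ii).* Choose $v$ and $Q$ whose accuracy is arbitrarily close to $\mathrm{Acc}_p^{\rm ridge}$. A small perturbation makes all coefficients of $Q$ nonzero.

For $p\ge2$, take $N=\lfloor\tau^2L_*\rfloor$ with $1-1/p<\tau<1$ and $N+p\le L$. Choose $\delta$ with $\tau\sqrt{1-\delta}>1-1/p$. Lemma 6 and (1) give $\sqrt d\,a^p\ge d^c$. For $p=1$, take $N=\min(L-1,\lfloor\log d\rfloor)$ and $\delta=\frac12$, so that $\sqrt d\,a$ exceeds every power of $N$. In both cases Lemma 7 applies with $B=N$. By Markov's inequality, the accuracy given the blocks is at least $\mathbb P(YQ(t)>0)-o_P(1)$.

Finally, give each surplus block the center $Rw$ and the offset $G_\ell(w)$, and apply the final center after them. As $R\to\infty$, their effect on each input tends to zero. By Fatou's lemma, the same lower bound holds for $\mathrm{Acc}^*$. ∎

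### A.6 Finite MLP width

*Proof of Theorem 2.* Let $\xi$ be the covariance function of the infinite-width limit.

*Step 1: two uniform estimates.* We claim that, with high probability, every block satisfies $\|Dg(0)\|\le C$ and
$$\|Dg(u)-Dg(u')\|\le C\big(|u-u'|^{1/2}+d^{-\alpha/3}\big)\quad\text{on the unit ball}, \tag{10}$$
$$\big|m^{-1}\langle\phi(Uu),\phi(Uu')\rangle-\xi(\langle u,u'\rangle)\big|\le d^{-\alpha/3}\quad\text{on the unit sphere}. \tag{11}$$
For unit $v,v'$, we have
$$\langle v',(Dg(u)-Dg(u'))v\rangle=\frac1{\sqrt{md}}\sum_{i\le m}N_i\langle U_i,v\rangle\big(\phi'(\langle U_i,u\rangle)-\phi'(\langle U_i,u'\rangle)\big),$$
where the $N_i$ are independent standard Gaussians, independent of $U$. Since $\phi'$ is bounded and Lipschitz, each summand has $n$-th absolute moment at most $C^nn!\,|u-u'|^2$ for $n\ge2$.

Take nested $2^{-j}$-nets of the ball, of size $e^{Cjd}$, for $1\le j\le10\log_2m$. Apply Bernstein's inequality, with a union bound over pairs in the $j$-th net and over $v,v'$ in a $\frac14$-net. Except with probability $e^{-jd}$, all these pairs satisfy
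$$\|Dg(u)-Dg(u')\|\le C\big(|u-u'|\sqrt j+j\sqrt{d/m}\big).$$
Below the finest scale, use $\|D^2g\|\le Cm^{-1/2}\|V\|\|U\|^2\le Cm$. Chaining from the scale $|u-u'|$ gives (10), since $\sqrt{d/m}\log^2m\le d^{-\alpha/3}$ for large $d$. Bernstein's inequality bounds $\|Dg(0)\|$ in the same way.

The empirical kernel in (11) averages subexponential terms, and it is $C$-Lipschitz when $\|U\|\le C\sqrt m$. Bernstein's inequality on a $1/m$-net bounds its error by $C\sqrt{d\log m/m}$, which gives (11).

*Step 2: the budget still holds.* Since $g(0)=0$, Step 1 bounds $g$ and $Dg$ by constants. Given the matrices $U$, the blocks are Gaussian. With $\beta=\alpha/2$, estimate (11) preserves (4), so Lemmas 3 and 4 hold.

In Lemma 5, take $\tau'=\alpha/10$, so that $\Lambda=d^{\alpha/20}$. Replace Lemma 2 by the elementary bound $e^{CS_1}$. Under (5), this is at most $\Lambda$ when $\tau$ is small enough. So Lemma 5 holds for such a $\tau$.

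*Step 3: the logit is nearly affine.* For the values of $\gamma$ in Lemma 5 and $|x-x_0|\le\log d/\sqrt d$, the hidden states at $x$ and $x_0$ differ by at most $\Lambda\log d/\sqrt d$. By (10), the block Jacobians differ by at most $Cd^{-\alpha/3}$. Telescoping their product shows that the Jacobians of $h_\ell/|h_\ell|$ differ by at most $CL\Lambda^2d^{-\alpha/3}$. For $|z|\le\log d$, the logit is therefore within $CL\Lambda^2d^{-\alpha/3}\log d=o(1)$ of an affine function of $z$. Apply (6) with $p=1$. ∎

### A.7 The implications

*Proof of Corollary 3.* Readouts of $h_0=x$ approach $\mathrm{Acc}_1$, which gives the lower bound.

In the unadapted model, each block adds an independent $N(0,I/d)$ vector to the state of a fixed input. So with high probability, for all $\gamma$ outside a set of probability $o(1)$, we have $|h_\ell(x_0)|\ge\frac34\sqrt{\ell+1}$ at every layer. While the norms exceed $\frac12\sqrt{\ell+1}$, all Jacobian products are at most $e^{C\sqrt L}=d^{o(1)}$. The continuity argument of Lemma 5 extends this to $|x-x_0|\le\log d/\sqrt d$. The chain rule then gives $\|D^2h_\ell\|\le d^{o(1)}$ on that ball. Every admissible readout is thus within $d^{3/4-1+o(1)}$ of an affine function of $z$, and (6) gives the upper bound.

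The remaining claims follow from Theorem 1. For XOR, $\mathrm{Acc}_1=\frac34$, and $(z_1+z_2)^2-2$ has the sign of $z_1z_2$. ∎

*Proof of Corollary 4.* Placing one root at each sign change gives $\mathrm{Acc}_p^{\rm ridge}=1$. If a polynomial is correct on the whole cube, averaging it over permutations gives a polynomial in $\sum_iz_i$ of no larger degree with $p$ sign changes. Hence $\mathrm{Acc}_{p-1}\le1-2^{-k}$. Apply Theorem 1. ∎

*Proof of Corollary 5.* After the update, $\langle v,\eta\rangle=t$, while $|\eta|$ and $\sqrt d\,\langle w,\eta\rangle$ are $O_P(1)$. Apply Lemma 7 with $a=1$ and $B=\log d$. ∎
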